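# A SHARP DIMENSION THRESHOLD FOR ROOT-$n$ SUFFICIENT DIMENSION REDUCTION UNDER MARGINAL MOMENT CONDITIONS

Claude

*Autonomous unpublished manuscript*

*Abstract:* We study how accurately one coordinate of a central subspace basis can be estimated, without sparsity, when the number of predictors $p$ diverges and $p(\log n)/n\to0$. We assume a bounded moment of order $s\ge4$ for each predictor, bounded covariance and pseudo-Fisher information matrices, and a small-ball condition. We show that the $\sqrt n$-rate is uniformly attainable if and only if $p=O(n^{1-2/s})$. When $R=n(p/n)^{s/2}\to\infty$, the minimax error is $(p/n)^{s/4}\exp\{-\Theta(\sqrt{\log R})\}$. The lower bound holds even for testing whether one given predictor is relevant, in binary single-index models that have a known link and satisfy the linearity condition exactly. For $s=4$, the case considered by Wu and Li (2011), least squares has coordinatewise error $O_p(n^{-1/2}+p/n)$, and no bias correction can extend the $\sqrt n$-rate beyond $p=O(\sqrt n)$.

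*Key words and phrases:* Central subspace, diverging parameters, linearity condition, minimax lower bound, quadratic barrier.

## 1. Introduction

Regressions with many predictors are often summarized by a few linear combinations of them, and sufficient dimension reduction (SDR; Li (1991), Cook (1998)) finds such combinations without a model for the response. One then usually wants to know the weight of a particular predictor, and whether it is zero (Cook (2004)). In this article we determine how many predictors can be present before that weight ceases to be estimable at the $\sqrt n$-rate, when higher moments are bounded for one predictor at a time.

Specifically, for a response $Y$ and predictors $X\in\mathbb R^p$, the central subspace $\mathcal S_{Y|X}$ is the smallest subspace whose basis $\mathbb B$ satisfies $Y\perp\!\!\!\perp X\mid\mathbb B^TX$. Wu and Li (2011) estimated it by regressing transformations of $Y$ on $X$. They assumed a bounded fourth moment for each predictor, together with eigenvalue and design conditions, and obtained the rate $\sqrt{p/n}$ for the whole basis when $p(\log n)/n\to0$. For individual coordinates they obtained the $\sqrt n$-rate after penalization, provided that $p=o(n^{1/4})$ and the number $q$ of relevant predictors is fixed. Minimax lower bounds for the whole subspace have since been established (Lin et al. (2021), Huang, Tian, and Lin (2023)). These leave our question open, because a total error of $\sqrt{p/n}$ is compatible with an error of $n^{-1/2}$ in each coordinate.

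More is known for misspecified linear regression. Least squares contrasts are asymptotically normal up to about $p=\sqrt n$ (Kuchibhotla, Rinaldo, and Wasserman (2020)), after which a bias of order $p/n$ can dominate. Lin et al. (2024) call this the quadratic barrier. They, and Chang, Kuchibhotla, and Rinaldo (2023), pass it by bias correction and reach about $p=n^{2/3}$, under tail conditions on every linear combination of the predictors. Chang and Kuchibhotla (2026) develop higher-order corrections. Lower bounds for a single regression coefficient are available in sparse models with very large $p$ (Cai and Guo (2017)) and when $p$ is proportional to $n$ (Lu (2026)). The lower bound closest to ours is that of Zeng et al. (2024), who showed that an average treatment effect adjusted for $p$ categories has minimax error at least of order $p/(n\log n)$. Their model has no small-ball condition, index structure, or linearity condition.

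We show that under marginal fourth moments the quadratic barrier binds every estimator, even though $p/n\to0$, the design is well conditioned, and the structural assumptions of SDR hold exactly. More generally, under the conditions of Appendix A with $s$ marginal moments, and with $p(\log n)/n\to0$, the threshold for the $\sqrt n$-rate is $p\asymp n^{1-2/s}$. Beyond the threshold, our upper and lower bounds agree up to the constant in a factor $\exp(-c\sqrt{\log R})$, where $R=n(p/n)^{s/2}$.

The lower bound uses priors with matching moments, a method of Lepski, Nemirovski, and Spokoiny (1999) that was developed for discrete problems by Wu and Yang (2016), among others. The difficulty here is that the linearity condition imposes infinitely many constraints that involve the unknown direction. We meet them with two lines of distributions, each of which satisfies the constraints for one sign of a coefficient, and which intersect at a signed measure. The upper bound combines the recursion of Robbins and Monro (1951) with unbiased estimates of a polynomial approximation to the inverse covariance matrix. The latter idea appears in Robins et al. (2008), Agarwal, Bullins, and Hazan (2017), and Kong and Valiant (2018).

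Section 2 gives the upper bounds. Section 3 constructs the hard models and proves the lower bound, and Section 4 discusses its scope. The conditions and the longer proofs are in the Appendices.

## 2. Estimation of a Basis Coordinate

### 2.1. Basis coordinates via response transformation

We observe $n$ i.i.d. copies $(X_i,Y_i)$ of $(X,Y)$, where the predictors have mean zero and variance one, and $\Sigma=\mathrm{Cov}(X)$. For a pre-specified transformation $f$, write
$$\beta^0=\Sigma^{-1}E\{Xf(Y)\},\qquad \epsilon=f(Y)-X^T\beta^0,$$
so that $E(X\epsilon)=0$. Let $\hat\beta$ be the least squares estimator of $\beta^0$. For fixed $s\ge4$ and $K\ge1$, let $\mathcal P(s,K)$ be the class of distributions satisfying Conditions (C1)–(C4) of Appendix A. Put
$$R=R_n=n(p/n)^{s/2},$$
so that $R=p^2/n$ when $s=4$. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on the distribution. For matrices, $\|\cdot\|$ is the operator norm.

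The linearity condition requires $E(X\mid\mathbb B^TX)$ to be linear in $\mathbb B^TX$, and it implies $\beta^0\in\mathcal S_{Y|X}$ (Yin and Cook (2002)). Suppose a fixed number $h$ of transformations give a $p\times h$ matrix $B_0$ of such vectors that spans the $d$-dimensional central subspace; this is the coverage condition. As in Ma and Zhu (2013), we identify the subspace with the basis $\Gamma$ whose first $d$ rows form the identity matrix. If $B_{01}$ denotes the first $d$ rows of $B_0$, then $\Gamma=B_0B_{01}^T(B_{01}B_{01}^T)^{-1}$. When $B_0$ is bounded and the $d$-th singular value of $B_{01}$ is bounded away from zero, each entry of $\Gamma$ is a locally Lipschitz function of at most $(d+1)h$ entries of $B_0$. Upper bounds for coordinates of $\beta^0$ therefore carry over to $\Gamma$.

For the lower bound a small subclass suffices. Let $\mathcal M(s,K)$ consist of the members of $\mathcal P(s,K)$ for which
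$$f(Y)=Y=\mathrm{sign}(\gamma^TX),\qquad\gamma_1=1,\qquad\mathcal S_{Y|X}=\mathrm{Span}(\gamma),$$
the linearity condition holds, and $\beta^0_1\ge1/K$. In this class $\Gamma=\gamma=\beta^0/\beta_1^0$, and the second predictor is irrelevant if and only if $\gamma_2=0$.

### 2.2. Asymptotic properties

Our first lemma bounds the effect of discarding observations.

**Lemma 1.** *In $\mathcal P(s,K)$, we have $\|\beta^0\|\le K$ and $E\|X\|^s\le Kp^{s/2}$. For a Borel set $G\subset\mathbb R^p$, let $\Sigma_G=E\{XX^T1_G(X)\}$. Then*
$$\|E\{X\epsilon1_G(X)\}\|^2\le K\,P(X\notin G),$$
*and $\Sigma_G\succeq(2K)^{-1}I$ whenever $P(X\notin G)\le1/(2K^3)$.*

**Proof of Lemma 1.** By (C4), $u^T\Sigma_Gu\ge K^{-1}-K^2P(X\notin G)$ for every unit vector $u$. This gives the last claim and $\Sigma\succeq K^{-1}I$, so $\|\beta^0\|^2\le KE\{f(Y)^2\}\le K^2$. The moment bound follows from (C1) and Jensen's inequality. Finally, $E(u^TX\epsilon1_G)=-E(u^TX\epsilon1_{G^c})$, to which we apply the Cauchy–Schwarz inequality and (C3).

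**Theorem 1.** *If $p/n\to0$, then uniformly over $\mathcal P(4,K)$ and over nonrandom unit vectors $a$,*
$$a^T(\hat\beta-\beta^0)=O_p\big(n^{-1/2}+p/n\big).$$

**Theorem 2.** *Suppose $p/n\to0$ and fix $\alpha\in(0,1)$. There are constants $c,C$, depending only on $(s,K,\alpha)$, with the following property. For all large $n$ and every unit vector $a$, there is an estimator $\hat\theta$, using $(s,K,\alpha)$, such that throughout $\mathcal P(s,K)$*
$$|\hat\theta-a^T\beta^0|\le C\Big\{n^{-1/2}+(p/n)^{s/4}e^{-c\sqrt{\log\max(R,1)}}\Big\}$$
*with probability at least $1-\alpha$.*

Both theorems are proved in Appendix B.

**Remark 1.** Theorem 1 shows that the unpenalized estimator of Wu and Li (2011) is $\sqrt n$-consistent in each coordinate when $p=O(\sqrt n)$, with no sparsity. Unlike the results of Kuchibhotla, Rinaldo, and Wasserman (2020) and Chang, Kuchibhotla, and Rinaldo (2023), it needs no uniform bound on a moment of $u^TX$ beyond the second. Those results, on the other hand, also provide normal approximations.

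## 3. A Lower Bound for Variable Selection

### 3.1. A family of single-index models

Throughout this section, $p(\log n)/n\to0$, $R\to\infty$, and $n$ is large. Let $\kappa=\kappa_n\in(0,1]$ satisfy $\log(1/\kappa)=o(\log R)$. The choice $\kappa=1$ gives the best bound, while $\kappa\to0$ gives an additional uniform integrability property. Constants do not depend on $\kappa$. Define
$$\omega=\{\log R\cdot\log(2/\kappa)\}^{1/2},\qquad\mu=e^{-\omega},\qquad m=\lceil(\log R)/\omega\rceil,\qquad r=\lfloor R\mu^{s/2-1}\rfloor,$$
$$\pi=\mu/n,\qquad\eta=r\pi,\qquad\Lambda^2=30(1-\eta)\kappa/\pi,\qquad\tau=\kappa\sqrt r/\Lambda .$$
Then $\mu\to0$, $\omega=o(\log R)$, and $r=R^{1-o(1)}\le R=o(p)$. Moreover,
$$\kappa\eta/30\le\tau^2\le\eta\le(p/n)^2,\qquad r\mu^m\le1,\qquad(4e/\kappa)^m\le e^{C\omega}.\tag{3.1}$$
Let $k$ be the largest integer that has the parity of $r$ and does not exceed $r\{\kappa/(4e)\}^m$. Put $\Delta=\tau k/r$. Since $\eta\ge R\mu^{s/2}/(2n)$, (3.1) gives
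$$\Delta\ge(p/n)^{s/4}e^{-C\omega}.\tag{3.2}$$

Let $p'$ be the largest power of two not exceeding $p-2$. From a Hadamard matrix of order $p'$, take orthonormal vectors $v_1,\dots,v_r,v_1',\dots,v_r'\in\mathbb R^{p-2}$ whose first $p'$ entries are $\pm1/\sqrt{p'}$ and whose other entries are zero. Let $\phi(z)=(1-|z|)_+$ and $\phi_\kappa=\phi+\kappa1_{[-2,2]}$. For $\sigma,\xi\in\{-1,1\}$, set
$$g_{\sigma,t}(z,\xi)=\frac{t\,\phi_\kappa(z+\kappa\sigma\xi)-\phi(z)}{60\kappa}.\tag{3.3}$$
Since $\phi$ is 1-Lipschitz, $\phi(z)\le\phi_\kappa(z\pm\kappa)\le\phi(z)+2\kappa$. Hence $0\le g_{\sigma,t}\le1/12$ for $t\in[1,1+\kappa]$, and $g_{\sigma,t}$ vanishes for $|z|>3$.

For such $t$, define a distribution $Q^j_{\sigma,t}$ of $(Z,V)$ on $[-3,3]\times\{\pm\Lambda v_j,\pm\Lambda v'_j\}$ by the density
$$g_{\sigma,t}(z,\xi)\ \text{ at }(z,\xi\Lambda v_j),\qquad\tfrac12\big\{\tfrac16-g_{\sigma,t}(z,1)-g_{\sigma,t}(z,-1)\big\}\ \text{ at }(z,\xi\Lambda v_j').$$
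Under this distribution $Z$ is uniform on $[-3,3]$, and $(-Z,-V)$ has the same law as $(Z,V)$.

A model is indexed by signs $\sigma_1,\dots,\sigma_r$ and numbers $t_1,\dots,t_r\in[1,1+\kappa]$. It consists of one common stratum and $r$ rare ones. Draw a label $J$ with $P(J=0)=1-\eta$ and $P(J=j)=\pi$ for $1\le j\le r$.

* Given $J=0$, let $V\sim N(0,I_{p-2})$ and $Z=Z_0+\kappa Z_1$, where $Z_0$ has density $\phi$, $Z_1$ is uniform on $[-1,1]$, and $V,Z_0,Z_1$ are independent.
* Given $J=j\ge1$, let $(Z,V)\sim Q^j_{\sigma_j,t_j}$.

Independently, draw a symmetric random sign $S$ and standard normal variables $N$ and $A$. Put
$$U=5S+Z+\tau N1(J\ge1),\qquad b=\frac\kappa\Lambda\sum_{j=1}^r\sigma_jv_j,\qquad T=U+b^TV,\qquad Y=\mathrm{sign}(T).$$
Because $\|b\|=\tau$, in every stratum
$$T=5S+Z'+\tau N',\qquad|Z'|\le4,\tag{3.4}$$
where $N'$ is standard normal and independent of $(S,Z')$. Finally, with $\bar v=r^{-1/2}\sum_jv_j$, let
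$$X^*=\big(U-\Delta A,\ A,\ (V-\bar vA)^T\big)^T,$$
and obtain $X$ by scaling each coordinate of $X^*$ to variance one.

The marginal laws of $U$ and of each coordinate of $V$ do not depend on the parameters $(\sigma_j,t_j)$. The same is thus true of each coordinate of $X^*$, and of the scaling. The scale factors lie between two positive constants, because $\eta\Lambda^2/p'\le30r/p'\to0$. By symmetry, $E(X)=0$ and $E(Y)=0$. Also $T=w^TX$ for a vector $w$ with
$$w_1=\mathrm{sd}(U-\Delta A),\qquad w_2=\Delta+\bar v^Tb=\frac\tau r\Big(k+\sum_{j=1}^r\sigma_j\Big).\tag{3.5}$$

**Lemma 2.** *In each of these models the central subspace exists and equals $\mathrm{Span}(w)$. The linearity condition holds, and $\beta^0=\lambda w$ with $c\le\lambda\le C$.*

**Proof of Lemma 2.** We first show that $E(V\mid T)=0$. Let $\psi$ be smooth and bounded, with bounded derivative. Put
$$\Psi(z)=E\psi(5S+z+\tau N),\qquad I_\psi=\int\{\Psi(z+\kappa)-\Psi(z-\kappa)\}\phi(z)\,dz .$$
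Gaussian integration by parts, followed by integration over $Z_1$, gives
$$E\{V\psi(T)\mid J=0\}=b\,E\Psi'(Z_0+\kappa Z_1)=\frac{I_\psi}{2\Lambda}\sum_j\sigma_jv_j .$$
In stratum $j\ge1$, the contributions of $\pm\Lambda v_j'$ cancel because $b^Tv'_j=0$. Hence
$$E\{V\psi(T)\mid J=j\}=\Lambda v_j\sum_{\xi=\pm1}\xi\int\Psi(z+\kappa\sigma_j\xi)\,g_{\sigma_j,t_j}(z,\xi)\,dz=-\frac{\Lambda I_\psi}{60\kappa}\,\sigma_jv_j .$$
Here the term of (3.3) containing $t_j$ has dropped out, since its integral is the same for both values of $\xi$. Therefore
$$E\{V\psi(T)\}=I_\psi\Big(\frac{1-\eta}{2\Lambda}-\frac{\pi\Lambda}{60\kappa}\Big)\sum_j\sigma_jv_j=0$$
by the definition of $\Lambda$. So $E(V\mid T)=0$, and consequently $E(U\mid T)=T$.

As $A$ is independent of $T$, we obtain $E(X\mid T)=(T/w_1,0,\dots,0)^T$, which is linear in $T$. Comparing $\Sigma w=E(XT)$ with $E(XY)$ yields $\beta^0=\lambda w$, where $\lambda=E|T|/E(T^2)$. This ratio lies between two positive constants by (3.4).

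Clearly $Y\perp\!\!\!\perp X\mid w^TX$. If also $Y\perp\!\!\!\perp X\mid\mathbb B^TX$, then $Y$, being a function of $X$, is almost surely a function of $\mathbb B^TX$. The stratum $J=0$ has a positive density on the open set $\{4<U<6\}$, and this set meets the hyperplane $\{T=0\}$ because $b\ne0$. On a small ball centered on that hyperplane, $\mathrm{sign}(w^Tx)$ thus equals a function of $\mathbb B^Tx$ almost everywhere. By Fubini's theorem this forces $w\in\mathrm{Span}(\mathbb B)$, which completes the proof.

**Lemma 3.** *There is a constant $K_0=K_0(s)$ such that all these models belong to $\mathcal M(s,K_0)$. If $\kappa\to0$, every sequence of them also satisfies Conditions* (i)–(vii) *of Wu and Li (2011), as recalled in Appendix A.*

Lemma 3 is proved in Appendix B.

### 3.2. Asymptotic properties

The next lemma shows that $m$ observations from a rare stratum reveal nothing about a small bias in its sign.

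**Lemma 4.** *There are finitely supported distributions $\Pi_+$ and $\Pi_-$ on $\{-1,1\}\times[1,1+\kappa]$ under which $E(\sigma)=k/r$ and $E(\sigma)=-k/r$, respectively, and for which*
$$\int(Q^j_{\sigma,t})^{\otimes l}\,d\Pi_+=\int(Q^j_{\sigma,t})^{\otimes l}\,d\Pi_-,\qquad 1\le l\le m,\quad1\le j\le r.$$

**Proof of Lemma 4.** For $0\le i\le m$, let $x_i=1+\kappa i/m$ and $\ell_i=\prod_{i'\ne i}x_{i'}/(x_{i'}-x_i)$. By Lagrange interpolation, $\sum_i\ell_iF(x_i)=F(0)$ for every polynomial $F$ of degree at most $m$. In particular $\sum_i\ell_i=1$. Also
$$W=\sum_i|\ell_i|\le\Big(\frac{2m}\kappa\Big)^m\sum_i\frac1{i!(m-i)!}\le\Big(\frac{4e}\kappa\Big)^m\le\frac rk .$$
Hence
$$\Pi_\pm(\sigma,x_i)=\frac12\Big(\frac{|\ell_i|}W\pm\frac kr\,\sigma\ell_i\Big)$$
defines two probability distributions with the required means.

The formula for the density of $Q^j_{\sigma,t}$ is affine in $t$. At $t=0$ it defines a signed measure which, by (3.3), does not depend on $\sigma$. The difference of the two mixtures is therefore
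$$\frac kr\sum_{\sigma=\pm1}\sigma\sum_i\ell_i(Q^j_{\sigma,x_i})^{\otimes l}=\frac kr\sum_{\sigma=\pm1}\sigma\,(Q^j_{\sigma,0})^{\otimes l}=0 .$$

**Theorem 3.** *Fix $s\ge4$. Suppose $p(\log n)/n\to0$, $R\to\infty$, and $\kappa\in(0,1]$ satisfies $\log(1/\kappa)=o(\log R)$. For large $n$ there are finite sets $\mathcal H_0,\mathcal H_1\subset\mathcal M(s,K_0)$ and a number*
$$\theta_n\ge(p/n)^{s/4}\exp\big[-C\{\log R\cdot\log(2/\kappa)\}^{1/2}\big]$$
*such that*

(a) *$\gamma_2=0$ on $\mathcal H_0$, and $\gamma_2=\theta_n$ on $\mathcal H_1$;*

(b) *every test of $\mathcal H_0$ against $\mathcal H_1$ satisfies $\max_{\mathcal H_0}P(\text{reject})+\max_{\mathcal H_1}P(\text{accept})\ge1-o(1)$;*

(c) *each predictor has the same marginal distribution in all these models, and if $\kappa\to0$ the models satisfy Conditions* (i)–(vii) *of Wu and Li (2011).*

**Proof of Theorem 3.** Consider the models of Section 3.1 with all $t_j$ in $\{x_0,\dots,x_m\}$. Let $\mathcal H_0$ consist of those with $\sum_j\sigma_j=-k$, and $\mathcal H_1$ of those with $\sum_j\sigma_j=k$. By (3.5), part (a) holds with $\theta_n=2\Delta/w_1$, and (3.2) gives the bound on $\theta_n$. Part (c) follows from the construction and Lemma 3.

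For part (b), put on $\mathcal H_0$ the prior $\Pi_-^{\otimes r}$ conditioned on $\sum_j\sigma_j=-k$. Put on $\mathcal H_1$ the prior $\Pi_+^{\otimes r}$ conditioned on $\sum_j\sigma_j=k$. It suffices to show that the total variation distance between the two resulting laws of the sample tends to zero.

By (3.4) and (3.1), in every model
$$P(Y_i\ne S_i\text{ for some }i\le n)\le2n\exp\{-1/(2\tau^2)\}\le2n\exp\{-n^2/(2p^2)\}\to0 .$$
We may thus replace $Y_i$ by $S_i$. The pair $(X,S)$ is the same function of $(J,Z,V,S,N,A)$ in all models, so it is enough to compare the laws of these latent variables. The labels have a fixed law, and we condition on them. Only the pairs $(Z_i,V_i)$ from rare strata then depend on the parameters. Let $r'$ be the number of rare strata that occur in the sample, so that $E(r')\le r\mu$.

We use Theorem 4 of Diaconis and Freedman (1980): for an urn with $r$ balls of two colors, the laws of $r'$ draws with and without replacement are within $4r'/r$ in total variation. Under either prior, the signs are drawn without replacement from an urn whose composition is the marginal law of $\sigma$ under $\Pi_\pm$. Given the signs, the $t_j$ have the same conditional law as under $\Pi_\pm^{\otimes r}$. The parameters of the observed strata are therefore within $4r'/r$ of being i.i.d. from $\Pi_\pm$.

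With i.i.d. parameters, different strata are independent. By Lemma 4, the two laws then coincide unless some rare stratum has more than $m$ observations. That event has probability at most $r\binom n{m+1}\pi^{m+1}\le r\mu^{m+1}\le\mu$. The total variation distance is thus at most $9\mu+o(1)\to0$, and part (b) follows.

To state the consequence for estimation, let $\rho_n$ be the infimum of those $x$ for which some estimator satisfies $P(|\hat\gamma_2-\gamma_2|>x)\le1/4$ throughout $\mathcal M(s,K)$. In the next corollary, $R$ need not diverge.

**Corollary 1.** *Fix $s\ge4$ and $K\ge K_0(s)$, and suppose $p(\log n)/n\to0$. Then $\rho_n=O(n^{-1/2})$ if and only if $p=O(n^{1-2/s})$. If $R\to\infty$, then for large $n$*
$$(p/n)^{s/4}e^{-C\sqrt{\log R}}\le\rho_n\le(p/n)^{s/4}e^{-c\sqrt{\log R}}.$$

**Proof of Corollary 1.** Estimate $\beta_1^0$ and $\beta_2^0$ by Theorem 2 with $\alpha=1/8$, and take the ratio. Since $\beta_1^0\ge1/K$ and $\|\beta^0\|\le K$, this gives the upper bound, and it gives $\rho_n=O(n^{-1/2})$ when $R$ is bounded.

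If $\rho_n<\theta_n/2$, rejecting when $\hat\gamma_2>\theta_n/2$ would give a test whose two errors sum to at most $1/2$. Theorem 3 with $\kappa=1$ therefore gives the lower bound. If $R$ is unbounded, then $\sqrt n\rho_n\ge R^{1/2}e^{-C\sqrt{\log R}}\to\infty$ along a subsequence. Finally, $R$ is bounded exactly when $p=O(n^{1-2/s})$.

**Corollary 2.** *Suppose $p(\log n)/n\to0$ and $p^2/n\to\infty$. For every sequence of estimators there is a sequence of single-index models, satisfying linearity, coverage, and Conditions* (i)–(vii) *of Wu and Li (2011), along which*
$$\sqrt n\,|\hat\gamma_2-\gamma_2|\ge(p^2/n)^{1/2-o(1)}$$
*with probability at least $1/2-o(1)$. In these models least squares satisfies $\sqrt n\,|\hat\beta_2/\hat\beta_1-\gamma_2|=O_p\{(p^2/n)^{1/2}\}$.*

**Proof of Corollary 2.** Apply Theorem 3, with $s=4$ and $\kappa=1/\log R$, to the test that rejects when $\hat\gamma_2>\theta_n/2$. The last statement follows from Theorem 1.

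**Remark 2.** When $s=4$ and $p\asymp n^\delta$ with $1/2<\delta<1$, the minimax error is $n^{\delta-1+o(1)}$, and least squares attains this exponent. The gains from bias correction in Chang, Kuchibhotla, and Rinaldo (2023) and Lin et al. (2024) thus cannot be obtained from marginal fourth moments. By Corollary 1, the $\sqrt n$-rate at $p\asymp n^{2/3}$ is attainable in our classes exactly when $s\ge6$.

**Remark 3.** Wu and Li (2011, Remark 4) attribute their $\sqrt n$-rate to $q$ being fixed. Apply Theorem 3 with $s=4$ in dimension $q$, where $q(\log n)/n\to0$, and append independent normal predictors. This shows that the rate cannot hold uniformly once $q^2/n\to\infty$, even if a set of $q$ predictors containing all relevant ones is known. No minimum size of the nonzero coefficients is imposed in this statement.

## 4. Discussion

The obstruction comes from about $R^{1-o(1)}$ rare types of observation. Each is spread over many predictors and so is compatible with the marginal moment bounds. Together they determine the coordinate of interest, although each is seen only a few times.

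Three questions remain. First, we have not found the constant in the factor $\exp(-c\sqrt{\log R})$, and the estimator of Theorem 2 is a theoretical device that uses $s$ and $K$. Second, our models have two well-separated classes, so the information about $\gamma$ comes through the linearity condition, as it does for inverse regression. We do not know whether the threshold persists when the link is required to be smooth and noisy. Third, Wu and Li (2011) state their Condition (ii) for one direction at a time, and we verify it in that form. Our lower bound does not cover the stronger condition with a supremum over directions inside the probability.

## Appendix A: Technical Conditions

(C1) Each coordinate of $X$ has mean zero, variance one, and $s$-th absolute moment at most $K$.

(C2) $\Sigma\preceq KI$, $E\{f(Y)\}=0$, and $E\{f(Y)^2\}\le K$.

(C3) The pseudo-Fisher information satisfies $E(\epsilon^2XX^T)\preceq KI$.

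(C4) $E\{(u^TX)^21(|u^TX|\le K)\}\ge1/K$ for every unit vector $u$.

**Remark 4.** Conditions (i)–(iii) of Wu and Li (2011) require the following events to have probability tending to one, for any nonrandom unit vector $u$:

(i) $\sum_i(u^TX_i)^21(|u^TX_i|\le C)>cn$;

(ii) $\sum_i(u^TX_i)^21(|u^TX_i|>x)\le\delta n$, for each $\delta>0$ and some $x=x(\delta)$;

(iii) $\max_i\|X_i\|^2\le Cn^2$.

Their Condition (iv) bounds the marginal fourth moments, and (vi) asks that $E\{f(Y)\}=0$ and $\mathrm{Var}(\epsilon)<\infty$. Conditions (v) and (vii) keep the eigenvalues of $\Sigma$ and of $E(\epsilon^2XX^T)$ between positive constants. Our small-ball condition (C4) is the population form of (i). The bound on $E\{f(Y)^2\}$ fixes the scale of $f$.

## Appendix B: Proofs

Notation introduced within a proof is local to it.

**Proof of Theorem 1.** By (C4), $P\{(u^TX)^2\ge1/(2K)\}\ge1/(2K^3)$ for every unit vector $u$. We use the small-ball argument of Koltchinskii and Mendelson (2015). The sets $\{x:(u^Tx)^2\ge1/(2K)\}$ form a class of VC dimension $O(p)$, so the largest deviation of their empirical frequencies from their probabilities has expectation $O(\sqrt{p/n})$. By the bounded differences inequality, for large $n$ a sum of at least $n-2$ of the matrices $X_iX_i^T$ has smallest eigenvalue at least $cn$, except with probability $e^{-cn}$.

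Let $N_i$ be the inverse of $\sum_{l\ne i}X_lX_l^T$ if its smallest eigenvalue is at least $cn$, and let $N_i=0$ otherwise. Define $N_{12}$ likewise, omitting the first two observations. Put
$$\xi_i=a^TN_iX_i\epsilon_i,\qquad h_i=X_i^TN_iX_i\le\|X_i\|^2/(cn).$$
With probability at least $1-ne^{-cn}$, the Sherman–Morrison formula gives
$$a^T(\hat\beta-\beta^0)=\sum_i\frac{\xi_i}{1+h_i}.$$
By (C3), $E(\xi_i^2)\le C/n^2$, and by Lemma 1, $E(h_i^2)\le Cp^2/n^2$. Hence $E\sum_i|\xi_i|h_i\le Cp/n$, and it remains to show that $E(\sum_i\xi_i)^2\le C/n$.

For $i=1,2$, let $\xi_i'=a^TN_{12}X_i\epsilon_i$. Both $\xi_i$ and $\xi_i'$ have mean zero given all observations but the $i$-th. Moreover, $\xi_1'$ does not involve the second observation and $\xi_2'$ does not involve the first. Thus
$$|E(\xi_1\xi_2)|=|E\{(\xi_1-\xi_1')(\xi_2-\xi_2')\}|\le E(\xi_1-\xi'_1)^2\le K\,E\|(N_1-N_{12})a\|^2 .$$
If $N_{12}\ne0$, write $g=X_2^TN_{12}X_2$. Then $\|N_{12}X_2\|^2\le g/(cn)$, and so
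$$\|(N_1-N_{12})a\|^2=\frac{\|N_{12}X_2\|^2(X_2^TN_{12}a)^2}{(1+g)^2}\le\frac{(X_2^TN_{12}a)^2}{cn}.$$
The right side has expectation at most $C/n^3$. The event $N_{12}=0$ contributes at most $e^{-cn}/(cn)^2$. Therefore $|E(\xi_1\xi_2)|\le C/n^3$, which gives $E(\sum_i\xi_i)^2\le C/n$.

**Proof of Theorem 2.** We build a pilot estimator from the first $n_1=\lfloor n/2\rfloor$ observations and correct it with the others.

*Step 1: the pilot.* Let $\lambda=2sK$ and $t_0=\lceil2K^3\lambda p\rceil$, so that $t_0<n_1$ for large $n$. Put $I_t=1(\|X_t\|^2\le t/\lambda)$. Starting from $\tilde\beta_{t_0}=0$, define
$$\tilde\beta_t=\tilde\beta_{t-1}+(\lambda/t)I_tX_t\{f(Y_t)-X_t^T\tilde\beta_{t-1}\},\qquad t_0<t\le n_1 .$$
Write $D_t=I-(\lambda/t)I_tX_tX_t^T$ and $\zeta_t=I_tX_t\epsilon_t$. We have $0\preceq D_t\preceq I$ and $P(I_t=0)\le\lambda p/t\le1/(2K^3)$. Lemma 1 and Markov's inequality then give
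$$E(D_t^2)\preceq E(D_t)\preceq(1-s/t)I,\qquad\|E\zeta_t\|\le C(p/t)^{s/4}.$$

Decompose $\tilde\beta_t-\beta^0=e'_t+e''_t$, where $e'_{t_0}=0$, $e''_{t_0}=-\beta^0$, and
$$e_t'=D_te'_{t-1}+(\lambda/t)(\zeta_t-E\zeta_t),\qquad e''_t=D_te''_{t-1}+(\lambda/t)E\zeta_t .$$
The vector $e'_{t-1}$ has mean zero and is independent of observation $t$, so the two terms of $e'_t$ are uncorrelated. With $y_t=\|E(e_t'e_t'^T)\|$ and $z_t=(E\|e_t''\|^2)^{1/2}$, it follows that
$$y_t\le(1-s/t)y_{t-1}+C/t^2,\qquad z_t\le(1-s/t)^{1/2}z_{t-1}+Ct^{-1}(p/t)^{s/4}.$$
Iterate these bounds, using $\prod_{i=t+1}^{n_1}(1-s/i)\le(2t/n_1)^s$. Dropping the subscript $n_1$, we obtain
$$\|E(e'e'^T)\|\le C/n,\qquad E\|e''\|^2\le C(p/n)^{s/2}=CR/n.\tag{B.1}$$
If $R$ is below any fixed constant, $\hat\theta=a^T\tilde\beta$ suffices. We may therefore assume that $R$ exceeds a large constant depending on $(s,K,\alpha)$. Note that $R\le n$.

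*Step 2: truncation sets.* Let
$$H=e^{\sqrt{\log R}},\quad L=nH^{1/2},\quad m=\lfloor\sqrt{\log R}/8\rfloor,\quad\delta_i=(3H)^iR^{-1/2},\quad\tau_i^2=16L\delta_{i-1}.$$
Let $J$ be the smallest odd integer above $5\log R$. Form $Jm^2$ disjoint batches of size $\nu=\lfloor n/(2Jm^2)\rfloor$ from the remaining observations. Then
$$\nu\ge cn/\log^2R,\qquad144L/\nu\le H,\qquad H^m\le R^{1/8},\qquad\delta_m\le R^{-1/4}.$$

Suppose $G_1,\dots,G_l$ are subsets of $\{x:\|x\|^2\le L\}$. A *run of length $l$* takes $l$ unused batches and computes
$$\hat u_0=a,\qquad\hat u_i=(I-\hat\Sigma_i/K)\hat u_{i-1},\quad i\le l,$$
where $\hat\Sigma_i$ is the average of $1_{G_i}(X)XX^T$ over its $i$-th batch.

Given the sets, let $u_i$ and $\Omega_i$ be the mean and covariance matrix of $\hat u_i$. Then $u_i=(I-\Sigma_{G_i}/K)u_{i-1}$, so $\|u_i\|\le1$. Also $E(I-\hat\Sigma_i/K)^2\preceq(1+L/\nu)I\preceq HI$. The two terms of
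$$\hat u_i-u_i=(I-\hat\Sigma_i/K)(\hat u_{i-1}-u_{i-1})-K^{-1}(\hat\Sigma_i-\Sigma_{G_i})u_{i-1}$$
are uncorrelated. Consequently,
$$E\|\hat u_i\|^2\le H^i,\qquad\|\Omega_i\|\le H\|\Omega_{i-1}\|+\frac{\|E\{1_{G_i}(X)(X^Tu_{i-1})^2XX^T\}\|}{K^2\nu}.\tag{B.2}$$

We choose the sets successively. Given $G_1,\dots,G_{i-1}$, make $J$ runs of length $i-1$, and let $M_i(x)$ be the median of the $J$ values of $x^T\hat u_{i-1}$. Set
$$G_i=\{x:\|x\|^2\le L,\ |M_i(x)|\le2\tau_i\}.$$
We claim that, with probability at least $1-mK/R$, for all $i\le m$,
$$\|\Omega_i\|\le\delta_i,\qquad P_X(G_i^c)\le3KR/(nH),\tag{B.3}$$
where $P_X$ is the law of $X$.

Since $\Omega_0=0$, we may assume inductively that $\|\Omega_{i-1}\|\le\delta_{i-1}$. Let
$$F_i=\{x:\|x\|^2\le L,\ |M_i(x)-x^Tu_{i-1}|>\tau_i\}.$$
By Chebyshev's inequality, one run misses $x^Tu_{i-1}$ by more than $\tau_i$ with probability at most $\|x\|^2/(16L)$. A fixed $x$ with $\|x\|^2\le L$ thus belongs to $F_i$ with probability at most
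$$2^J\{\|x\|^2/(16L)\}^{J/2}\le R^{-3}(\|x\|^2/L)^{s/2}.$$
Lemma 1 gives $E\{P_X(F_i)\}\le K/(nR^2)$. Hence $P_X(F_i)\le1/(nR)$, except with probability $K/R$.

Suppose this last bound holds. On $G_i\setminus F_i$ we have $|x^Tu_{i-1}|\le3\tau_i$, so (B.2) yields
$$\|\Omega_i\|\le H\delta_{i-1}+\nu^{-1}\{144L\delta_{i-1}+L^2/(nR)\}\le3H\delta_{i-1}=\delta_i .$$
Furthermore, $G_i^c$ is contained in $\{\|x\|^2>L\}\cup F_i\cup\{|x^Tu_{i-1}|>\tau_i\}$. Therefore
$$P_X(G_i^c)\le\frac{KR}{nH^{s/4}}+\frac1{nR}+\frac{KR^{1/2}}n\le\frac{3KR}{nH}.$$
This proves (B.3). Since $3K/H\le1/(2K^3)$, Lemma 1 shows that (B.3) implies $\|u_m\|\le\{1-1/(2K^2)\}^m$.

*Step 3: the correction.* Make one more run of length $m$; at most $Jm^2$ batches have then been used. With $\mathbb P_i$ denoting the average over its $i$-th batch, define
$$\hat\theta=a^T\tilde\beta+K^{-1}\sum_{i=1}^m\hat u_{i-1}^T\,\mathbb P_i\big[1_{G_i}(X)X\{f(Y)-X^T\tilde\beta\}\big].$$
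Let $\bar\zeta_i=\mathbb P_i\{1_{G_i}(X)X\epsilon\}$. The terms involving $\tilde\beta-\beta^0$ telescope, and
$$\hat\theta-a^T\beta^0=\hat u_m^Te'+\hat u_m^Te''+K^{-1}\sum_{i=1}^m\hat u_{i-1}^T\bar\zeta_i .$$

Condition on sets satisfying (B.3). The run is independent of the pilot, and $\hat u_{i-1}$ is independent of $\bar\zeta_i$. By (B.1)–(B.3) and Lemma 1,
$$E(\hat u_m^Te')^2\le\frac{CR^{1/8}}n,\qquad E(\hat u_m^Te'')^2\le(\|u_m\|^2+\delta_m)\frac{CR}n,$$
$$E(\hat u_{i-1}^T\bar\zeta_i)^2\le\frac{KR^{1/8}}\nu+(1+\delta_m)\|E\bar\zeta_i\|^2\le\frac{KR^{1/8}}\nu+\frac{CR}{nH}.$$
The conditional mean squared error is thus at most
$$\frac{CR}n\Big(R^{-7/8}\log^3R+e^{-cm}+R^{-1/4}+\frac{\log R}H\Big)\le\frac{CR}n\,e^{-c\sqrt{\log R}}.$$
As $mK/R\le\alpha/2$, Chebyshev's inequality completes the proof.

**Proof of Lemma 3.** The vector $X$ is the image of $(U,A,V)$ under a fixed linear map that is bounded together with its inverse. The variables $U$ and $A$ have bounded moments of every fixed order. For a coordinate $V_l$ of $V$,
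$$E|V_l|^s\le C+r\pi(\Lambda^2/p')^{s/2}\le C+Cr\mu^{1-s/2}/R\le C .$$
This gives (C1).

For a unit vector $u$, write $u^TX=c_1U+c_2A+v^TV=D_1+D_2$, where $D_2=v^TV1(J\ge1)$ and $c\le c_1^2+c_2^2+\|v\|^2\le C$. Since the vectors $v_j,v_j'$ are orthonormal,
$$E(D_1^4)\le C,\qquad E(D_2^2)\le\pi\Lambda^2\|v\|^2\le C\kappa.\tag{B.4}$$
This gives (C2). By Lemma 2 and (3.4), $|\epsilon|=|Y-\lambda T|\le C(1+|N'|)$. In the rare strata $N'=N$ is independent of $V$, so $E(\epsilon^2D_2^2)\le C$. Also $E(\epsilon^2D_1^2)\le C$ by the Cauchy–Schwarz inequality, and (C3) follows.

Given $J=0$, an event of probability at least $1/2$, the variable $u^TX$ has second moment at least $c$ and fourth moment at most $C$. This gives (C4) for large $K$. Together with Lemma 2, which gives $\beta_1^0=\lambda w_1\ge c$, it proves membership in $\mathcal M(s,K_0)$.

We turn to the conditions of Wu and Li (2011). Conditions (iv)–(vi) and the upper bound in (vii) follow from (C1)–(C4). Condition (i) follows from (C4) and Chebyshev's inequality. Condition (iii) holds because $P(\max_i\|X_i\|^2>n^2)\le p/n$.

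Given $J=0$, the density of $T$ is at most one, so $P(|\epsilon|\le x\mid J=0)\le Cx$. Hence
$$E\{\epsilon^2(u^TX)^2\mid J=0\}\ge x^2(c-C\sqrt x),$$
and a small fixed $x$ gives the lower bound in (vii). Finally,
$$(u^TX)^21(|u^TX|>x)\le4D_1^21(|D_1|>x/2)+4D_2^2 .$$
By (B.4), the first term on the right has mean at most $C/x^2$ and bounded variance. The second has mean tending to zero when $\kappa\to0$. Chebyshev's and Markov's inequalities, applied to the two sample averages, give Condition (ii).
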